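# Partial linear trend filtering under rough confounding: double robustness and the root-$n$ threshold for convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies that relate an outcome to many biomarkers must adjust for confounders whose effects can be irregular. Partial linear trend filtering does this with one penalized least squares fit, but its guarantees require smoothness of both the confounder effect and the conditional means of the covariates. We show that, for regular symmetric noise, either one suffices. The reason applies to every seminorm penalty: only the bias of the nonparametric fit matters, and its stochastic error may vanish arbitrarily slowly. For a penalty of order $t$ and nuisance functions of smoothness $a$ and $b$, we obtain the oracle rate and efficient inference, without sample splitting, once $a+b>1/2+a/(2t)$. This condition is weaker than the product-rate condition of double machine learning. For each $t$ we give a penalty for which no estimator can improve on it when $a\le b$, and for which adjustment by a linear smoother falls short of it. For trend filtering of Hölder functions we determine the worst-case confounding bias up to logarithms. There, knots created by the noise lower the threshold to $a+b>1/2$.

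## 1 Introduction

Age and body size affect both what people eat and the metabolites in their blood. A search for dietary biomarkers must therefore adjust for them, usually with little knowledge of how regular either effect is. The standard description is the high-dimensional partial linear model
$$
y=x'\beta^0+g_0(z)+\varepsilon,\qquad h(z)=\mathbb E(x\mid z),\tag{1.1}
$$
with a sparse $\beta^0\in\mathbb R^p$ and a confounder $z$.

Lee, Loftfield, Hong and Weng (2024) fit (1.1) by combining the LASSO with trend filtering of degree $k$ (Tibshirani, 2014). They obtain the oracle rate $(s\log p)/n$ for an $s$-sparse $\beta^0$ when the $k$th derivatives of $g_0$ and of all $p$ functions $h_j$ have bounded variation. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) make analogous assumptions for smoothing splines. Lee et al. expect an adaptive fit of $g_0$ to improve the estimation of $\beta^0$, and they leave inference and multiple confounders open. This raises two questions. How much regularity does the joint fit need? Can a nonlinear fit provably help with $\beta^0$?

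For linear smoothers the first question is well understood. Rice (1986) showed that partial splines can be biased unless they are undersmoothed. For series estimators the bias is a product of two approximation errors (Donald and Newey, 1994). This gives root-$n$ estimation when the two Hölder exponents, divided by the dimension, add up to more than $1/2$. Robins et al. (2009) showed that this threshold cannot be lowered for closely related functionals. Newey and Robins (2018) and McClean et al. (2024) reach it by cross-fitting linear smoothers.

For nonlinear learners, the theory rests on estimation errors instead. Double machine learning needs their product to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). The undersmoothed highly adaptive lasso (van der Laan, Benkeser and Cai, 2023) and minimax linear weighting (Hirshberg and Wager, 2021) use Donsker conditions. Gu et al. (2026) and Gu (2026) improve on the product with new estimators for black-box learners; see also Hu and Simchi-Levi (2026). A black-box class may be nonconvex, and for sparse linear classes the squared stochastic error is a true part of the minimax risk (Cai and Guo, 2017).

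In this paper, we show that for convex penalties the stochastic error drops out. Our results are as follows.

1. For every seminorm penalty, the joint fit attains the oracle rate and supports efficient inference if its bias is small and it is far from interpolating (Theorems 2.1–2.3). In particular, trend filtering is doubly robust, even with many dependent confounders (Corollary 2.1).
2. The resulting smoothness threshold is minimax sharp, and adjustment by a linear smoother does not attain it (Theorem 2.4).
3. For trend filtering, an exact bias identity gives matching upper and lower bounds on Hölder classes, up to logarithms (Theorem 2.5).

The table compares conditions for root-$n$ estimation when both nuisance functions have smoothness $a$ relative to a penalty of order $t>1/2$. These terms are defined in Section 2.3. The necessary conditions refer to the penalty in Theorem 2.4.

| Method | Condition | At $t=1$ |
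|---|---|---|
| Product-rate or Donsker theory (sufficient) | $a>1/2$ | $1/2$ |
| Adjustment by any linear smoother (necessary) | $a\ge t/(4t-2)$ | $1/2$ |
| Joint penalized least squares (sufficient) | $a>t/(4t-1)$ | $1/3$ |
| Any estimator (necessary) | $a\ge t/(4t-1)$ | $1/3$ |

As $t\to\infty$, the new threshold tends to the value $1/4$ of Robins et al. (2009). As $t\to1/2$, it tends to the value $1/2$ found by Bradic et al. (2019) under approximate sparsity.

Section 2 presents the estimators and results, and Section 3 discusses their limits. All proofs are in the appendices.

### 1.1 Notations

For $u,w\in\mathbb R^n$, let $\langle u,w\rangle_n=u'w/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. A function of $z$ is identified with its vector of values at $\mathbf z=(z_1,\dots,z_n)$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $e_j$ for a coordinate vector. The vector $\xi$ is standard Gaussian and independent of the data. Constants $c,C>0$ may change between lines and never depend on $n,p,s$. The model may change with $n$.

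## 2 Penalized least squares under rough confounding

### 2.1 Problem setting and the estimators

We observe $n$ independent copies of $(y,x,z)$ from (1.1). The noise is independent of $(x,z)$, and $\beta^0$ has at most $s\ge1$ nonzero entries. The confounder takes values in an arbitrary space. Put $\tilde x=x-h(z)$ and $\Sigma=\mathbb E\tilde x\tilde x'$. The design matrix is $X=\tilde X+H$, with columns $\mathbf x_j=\tilde{\mathbf x}_j+h_j$.

Let $J$ be a seminorm on $\mathbb R^n$ that depends only on $\mathbf z$. It may equal $+\infty$ off a subspace. A penalty on functions induces such a $J$ by minimizing over interpolants. For $\gamma>0$ we study
$$
(\hat\beta,\hat\theta)\in\arg\min_{\beta,\theta}\ \tfrac12\|\mathbf y-X\beta-\theta\|_n^2+\lambda\|\beta\|_1+\gamma J(\theta).\tag{2.1}
$$

For sorted points $z_1<\dots<z_n$ in $[0,1]$, trend filtering uses $J(\theta)=\|D\theta\|_1$. In terms of divided differences,
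$$
(D\theta)_j=k!\big(\theta[z_{j+1},\dots,z_{j+k+1}]-\theta[z_j,\dots,z_{j+k}]\big),\qquad 1\le j\le n-k-1 .
$$
With this penalty, (2.1) is the estimator of Lee et al. For $z\in[0,1]^d$ with continuous marginals, additive trend filtering uses
$$
J(\theta)=\min\Big\{\sum_{l\le d}\|D_l\theta_l\|_1:\ \sum_{l\le d}\theta_l=\theta\Big\},
$$
where $D_l$ is built from the $l$th coordinate.

Define the fit and residual maps
$$
T(u)=\arg\min_\theta\big\{\tfrac12\|u-\theta\|_n^2+\gamma J(\theta)\big\},\qquad R(u)=u-T(u).
$$
For inference we remove the LASSO shrinkage in the manner of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Set $\hat R=\mathbf y-X\hat\beta-\hat\theta$ and $\hat\Sigma_{jl}=\langle R(\mathbf x_j),R(\mathbf x_l)\rangle_n$. For a number $M\ge1$, let
$$
\hat m_j\in\arg\min_{\|m\|_1\le M}\|\hat\Sigma m-e_j\|_\infty,\qquad
\check\beta_j=\hat\beta_j+\hat m_j'X'\hat R/n .
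$$
If the $\ell_1$ penalty is omitted from (2.1), then $X'\hat R=0$ and $\check\beta=\hat\beta$.

### 2.2 Complexity and confounding bias

Let $\mathcal U=\{\theta:\|\theta\|_n\le1,\ \gamma J(\theta)\le1\}$. Three functions of $\mathbf z$ govern the estimator:
$$
\nu_n=\mathbb E_\xi\sup_{\theta\in\mathcal U}\langle\xi,\theta\rangle_n,\qquad
\Delta_n=\max_j\big|\mathbb E[\langle h_j,R(g_0+\varepsilon)\rangle_n\mid\mathbf z]\big|,\qquad
\rho_n=\inf_\theta\big\{\|g_0-\theta\|_n+\sqrt{\gamma J(\theta)}\big\}.
$$
Here $\varepsilon$ denotes the noise vector. The complexity $\nu_n$ bounds the degrees of freedom of $T$ divided by $n$, up to a constant. We call $\Delta_n$ the *confounding bias*. The quantity $\rho_n$ is a pure approximation error.

**Proposition 2.1.** *Let the noise be integrable and symmetric.*

*(i) For every seminorm $J$,*
$$
\Delta_n\le\max_j\inf_\theta\big\{\rho_n\|h_j-\theta\|_n+\gamma J(\theta)\big\}.
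$$

*(ii) Consider trend filtering, and let the noise have a density. Let $\mathcal B_\alpha$ be the support of $DT(\alpha g_0+\varepsilon)$. Let $P_\alpha$ be the projection onto $\{\theta:(D\theta)_j=0\text{ for }j\notin\mathcal B_\alpha\}$. Then*
$$
\mathbb E[\langle h_j,R(g_0+\varepsilon)\rangle_n\mid\mathbf z]=\int_0^1\mathbb E\big[\langle(I-P_\alpha)h_j,(I-P_\alpha)g_0\rangle_n\mid\mathbf z\big]\,d\alpha .
$$

Neither the noise level nor the complexity appears in the bound (i). Part (ii) writes the bias of trend filtering as an average of the product biases of Donald and Newey, over random knot sets.

### 2.3 Theoretical Properties

Fix a constant $K\ge1$.

**Condition 1.** We have $\|g_0(z)\|_{\psi_2}\le K$ and $\lambda_{\min}(\Sigma)\ge1/K$. For every unit vector $v$, $\|v'h(z)\|_{\psi_2}\le K$ and, conditionally on $z$, $\|v'\tilde x\|_{\psi_2}\le K$.

**Condition 2.** The noise has mean zero and variance $\sigma^2$, and satisfies a log-Sobolev inequality with constant $K$. It has a positive $C^1$ density $f_\varepsilon$ with $\|f_\varepsilon'(\varepsilon)/f_\varepsilon(\varepsilon)\|_{\psi_2}\le K$.

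**Condition 3.** The noise is symmetric.

Condition 1 imposes no smoothness on $g_0$ or $h$. It asks for joint sub-Gaussian tails, where Lee et al. ask only for marginal ones. Conditions 2–3 include Gaussian noise and are stronger than their sub-Gaussian assumption. We explain below how to dispense with Condition 3.

**Theorem 2.1.** *Assume Conditions 1–2. There are $c_1,c_2,c_3>0$, depending only on $K$, with the following property. Let $L\ge\log(ep)$, $\lambda\ge c_1\sqrt{L/n}$ and $\sqrt s\lambda\le c_2$. Outside an event of probability $c_3e^{-L}$, the inequalities $\nu_n\le c_2$ and $\Delta_n\le\lambda/4$ imply that every solution of (2.1) satisfies*
$$
\|\hat\beta-\beta^0\|_2+\|X(\hat\beta-\beta^0)\|_n\le c_3\sqrt s\lambda,\qquad\|\hat\beta-\beta^0\|_1\le c_3s\lambda .
$$
*If $s=p$, the same bounds hold with the $\ell_1$ penalty omitted.*

For the limit distribution, define
$$
\kappa_n=\max_j\min_\theta\{\|h_j-\theta\|_n+\sqrt n\gamma J(\theta)\},\qquad
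\iota_n=\sqrt{\nu_n}+\rho_n^2+\kappa_n+\sqrt{sL/n}.
$$

**Theorem 2.2.** *Assume Conditions 1–2. Let $\log(ep)\le L\to\infty$, $\lambda=c_1\sqrt{L/n}$ and $M\ge\max_j\|\Sigma^{-1}e_j\|_1$. If*
$$
M\big(\sqrt n\,\Delta_n+s\sqrt L\,\iota_n^{1/4}\big)=o_p(1),
$$
*then*
$$
\Big\|\sqrt n(\check\beta-\beta^0)-n^{-1/2}\sum_{i=1}^n\Sigma^{-1}\tilde x_i\varepsilon_i\Big\|_\infty=o_p(1).\tag{2.2}
$$
*Moreover, $\sqrt n(\check\beta_j-\beta_j^0)/(\|\hat R\|_n\sqrt{\hat m_{jj}})\to N(0,1)$ for each $j$. If $s=p$, the $\ell_1$ penalty may be omitted.*

For Gaussian noise, (2.2) is the semiparametrically efficient expansion. For fixed $p$ and $M$, one may let $L$ grow as slowly as needed. Efficiency then requires only $\sqrt n\Delta_n\to0$ and $\nu_n,\rho_n,\kappa_n\to0$ in probability, at no particular rate.

We now express these requirements through smoothness.

**Definition.** The penalty has *order* $t>1/2$ if, with probability tending to one,
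$$
\nu_n\le C(\log n)\,(n\gamma^{1/t})^{-1/2}\qquad\text{for all }n^{-t}\le\gamma\le1 .
$$
A function $f$ has *smoothness* $a\in[0,t]$ if for every $\delta\in(0,1]$ there is a function $f_\delta$ with
$$
\|f(z)-f_\delta(z)\|_{\psi_2}\le K\delta^a,\qquad J(f_\delta)\le K\delta^{a-t}\ \text{ almost surely}.
$$

In this normalization, the usual estimation rate for $f$ is $n^{-a/(2a+1)}$. Three examples follow.

- Trend filtering has order $k+1$, as does its additive version for fixed $d$ (Lemma D.1). Hölder functions of exponent $a$ have smoothness $a$. Functions with $\mathrm{TV}(f^{(k)})\le K$ have smoothness $k+1$.
- On $[0,1]^d$, the Sobolev norm $W^{r,q}$ with integer $r>\max(d/q,d/2)$ has order $r/d$. This follows from Dudley's inequality and the sup-norm entropy bound $C\epsilon^{-d/r}$ of Birman and Solomjak (1967). Hölder exponent $\alpha\le r$ gives $a=\alpha/d$.
- The variation norm of shallow ReLU networks has order $(d+3)/(2d)$, and Hölder exponent $\alpha<(d+3)/2$ gives $a=\alpha/d$. These are the local complexity and approximation bounds in Yang and Zhou (2024).

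**Theorem 2.3.** *Assume Conditions 1–3. Let $J$ have order $t$, let $g_0$ have smoothness $a$, and let every $h_j$ have smoothness $b$. Suppose*
$$
a+b>\frac12+\frac a{2t}.\tag{2.3}
$$
*Take $L=\log(np)$, $\lambda=c_1\sqrt{L/n}$ and $\gamma=n^{-\tau}$ with $\frac{a+t}{2(a+b)}<\tau<t$.*

*(i) If $sL=o(n)$, then $\|\hat\beta-\beta^0\|_2^2\le CsL/n$ with probability tending to one.*

*(ii) If $a,b>0$, there is $c>0$ such that the conclusions of Theorem 2.2 hold whenever $M\ge\max_j\|\Sigma^{-1}e_j\|_1$ and $MsL\le n^c$.*

The product-rate condition is $ab>1/4$. It forces $a+b>1$ and is therefore stronger than (2.3). For any $a+b>1/2$, condition (2.3) holds once $t$ is large enough.

**Corollary 2.1 (double robustness).** *Assume Conditions 1–3. Use additive trend filtering with $d=O(n^{2k/(2k+1)})$ confounders, which may be arbitrarily dependent. Take $L=\log(np)$, $\gamma=L/n$ and $\lambda=C_0\sqrt{L/n}$ with $C_0$ large, and let $sL=o(n)$. Suppose that either $g_0$ or every $h_j$ has the form $\sum_{l\le d}f_l$, with $f_l$ a function of the $l$th confounder and $\sum_l\mathrm{TV}(f_l^{(k)})\le K$. Then $\|\hat\beta-\beta^0\|_2^2\le CsL/n$ with probability tending to one.*

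With $d=1$, either smoothness assumption of Lee et al. can thus be dropped, under one choice of tuning. For example, $g_0$ may be their test function $\sin(4/z)$, which has infinite variation.

The small $\gamma$ undersmooths $g_0$, but one further fit repairs this. For any tuning parameter, $T(\mathbf y-X\hat\beta)$ is within $\|X(\hat\beta-\beta^0)\|_n$ of the fit that knows $\beta^0$.

For skewed noise, subtract observation $2i$ from observation $2i-1$. Then apply (2.1) with the seminorm that $J$ induces on such differences. The new noise is symmetric. Conditions 1–2 persist with a larger $K$, since the new score is a conditional expectation of the old one. Smoothness and Lemma D.1 also persist, since differencing increases empirical norms by at most a factor of two. For trend filtering and its additive version, Theorem 2.3 and Corollary 2.1 therefore apply to the differenced sample without Condition 3. The asymptotic variance doubles.

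### 2.4 Optimality

Fix $t>1/2$, $a,b\in(0,t]$ and a large $K$, and let $p=1$. Let $z=(z^1,z^2,\dots)$ be a centered Gaussian sequence with covariance between $I$ and $KI$. Write $\mathbf z^j\in\mathbb R^n$ for the observed values of $z^j$. Take the weighted LASSO penalty
$$
J(\theta)=\inf\Big\{\sum_jj^{\,t-1/2}|c_j|:\ \theta=\sum_jc_j\mathbf z^j\Big\}.
$$
Let $\mathcal M$ be the family of models with such a $z$ that satisfy Condition 1 and the following two requirements:

- $g_0$ and $h$ are linear in $z$ and have smoothness $a$ and $b$;
- $\tilde x$ and $\varepsilon$ are Gaussian with variances in $[1/K,K]$, and $\tilde x,\varepsilon,z$ are independent.

**Theorem 2.4.** *This penalty has order $t$, and the following hold.*

*(i) If $a+b>\frac12+\frac{a\wedge b}{2t}$, then $\beta^0$ can be estimated at rate $n^{-1/2}$ uniformly over $\mathcal M$. For $a\le b$, this is achieved by (2.1) without the $\ell_1$ penalty.*

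*(ii) If $a+b<\frac12+\frac{a\wedge b}{2t}$, there is $c>0$ such that, for large $n$,*
$$
\inf_{\tilde\beta}\sup_{\mathcal M}\mathbb P\big(|\tilde\beta-\beta^0|\ge n^{-1/2+c}\big)\ge c .\tag{2.4}
$$

*(iii) If $a+b<\frac t{2t-1}$, then (2.4) holds with the infimum restricted to estimators $\mathbf x'W\mathbf y/\mathbf x'W\mathbf x$, where $W=W(\mathbf z)\ne0$ is positive semidefinite.*

The class in (iii) contains series estimators, joint fits with quadratic penalties, the estimator of Speckman (1988) and differencing, whenever their tuning depends only on $\mathbf z$. If $a=b\in\big(\frac t{4t-1},\frac t{4t-2}\big)$, all of them are polynomially slower than root-$n$, while (2.1) is efficient. Thus a nonlinear fit of $g_0$ can improve the rate for $\beta^0$.

### 2.5 The confounding bias of trend filtering

On Hölder classes, trend filtering does better than (2.3). For $a>0$, let $\mathcal H^a$ contain the functions on $[0,1]$ whose derivatives up to order $\lceil a\rceil-1$ are bounded by $K$. The last of these must also be Hölder with exponent $a-\lceil a\rceil+1$ and constant $K$. Let $\mathcal H^0$ contain all measurable functions bounded by $K$. Define
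$$
\omega=(n\gamma^2)^{1/(2k+1)},\qquad\delta_\gamma=\omega\wedge\gamma^{1/(a+k+1)} .
$$

**Theorem 2.5.** *Use trend filtering of degree $k\ge0$. Let $a,b\in[0,k+1]$ and $(\log n)^5/n\le\omega\le1$.*

*(i) Assume Conditions 1–3, and let $z$ have a density on $[0,1]$ bounded below by $1/K$. If $g_0\in\mathcal H^a$ and all $h_j\in\mathcal H^b$, then with probability tending to one,*
$$
\Delta_n\le C(\delta_\gamma\log n)^{a+b}.
$$
*In particular, if $a+b>1/2$, the conclusions of Theorem 2.3 hold for $\omega=n^{-\tau}$ with $\frac1{2(a+b)}<\tau<1$.*

*(ii) Let $p=1$ and $\beta^0=-1$. Let $z$ be uniform, $\tilde x$ an independent random sign, and $\varepsilon\sim N(0,1)$. For large $n$ there are $g_0\in\mathcal H^a$ and $h\in\mathcal H^b$ such that, with probability at least $c$, every solution of (2.1) for every $\lambda\ge0$ satisfies*
$$
|\hat\beta-\beta^0|\ge c(\delta_\gamma/\log n)^{a+b}-Cn^{-1/2}.
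$$

Take $a=k+1$ and $\gamma\asymp n^{-(2k+2)/(2k+3)}$, the order that is optimal for estimating $g_0$. The worst-case bias is then $n^{-(k+1+b)/(2k+3)}$ up to logarithms. Hence $b>1/2$ suffices at this tuning, whatever $k$ is. For $b<1/2$ the root-$n$ rate is lost, which is Rice's phenomenon for trend filtering.

## 3 Discussion

A convex penalized fit can adjust for confounding even when it estimates the nuisance function very slowly. Its residuals need only be nearly unbiased. This gives a root-$n$ threshold that is optimal for general penalties when $a\le b$. For trend filtering on Hölder classes it gives the classical threshold $a+b>1/2$. Series estimators already attain the latter, so the separation from linear smoothers is established only for the family in Theorem 2.4.

Several questions remain. Our inference result allows $s$ and $\log p$ to grow like a small power of $n$, and we have not optimized that power. We do not settle equality in the thresholds, or the behavior of the undifferenced estimator under skewed noise. The tuning is deterministic. Theorem 2.5 suggests that a data-driven choice should target the degrees of freedom rather than the prediction error.

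## Appendix A: Proof of Proposition 2.1

Labels (R1)–(R5) refer to Appendix G. By Moreau's decomposition, $R$ is the projection onto the symmetric convex set
$$
\mathcal C=\{w:|\langle w,\theta\rangle_n|\le\gamma J(\theta)\text{ for all }\theta\},
$$
and $\langle R(u),T(u)\rangle_n=\gamma J(T(u))$. Hence $R$ and $T$ are odd. Both are firmly nonexpansive:
$$
\|R(u)-R(u')\|_n^2\le\langle u-u',R(u)-R(u')\rangle_n,\tag{A.1}
$$
and likewise for $T$. It follows that, for all $u,f,\theta$,
$$
\|R(u+f)-R(u)\|_n\le\|f-\theta\|_n+\sqrt{2\gamma J(\theta)},\qquad T(u)\in(1+\|u\|_n^2)\,\mathcal U .\tag{A.2}
$$
For the first bound, apply (A.1) to $u+\theta$ and $u$, and use that $R$ takes values in $\mathcal C$. The second holds because $\|T(u)\|_n\le\|u\|_n$ and $\gamma J(T(u))\le\|u\|_n^2$.

Condition on $\mathbf z$ and put $\bar R(f)=\mathbb ER(f+\varepsilon)$. This map takes values in $\mathcal C$, and it satisfies (A.1) by Jensen's inequality. Symmetry gives $\bar R(0)=0$. Therefore
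$$
\|\bar R(\theta)\|_n^2\le\langle\theta,\bar R(\theta)\rangle_n\le\gamma J(\theta).
$$
Since $\bar R$ is 1-Lipschitz, $\|\bar R(g_0)\|_n\le\rho_n$. Writing $h_j=(h_j-\theta)+\theta$ now proves (i).

For (ii), (R3) and Fubini's theorem show that, almost surely, the Lipschitz path $\alpha\mapsto R(\alpha g_0+\varepsilon)$ has derivative $(I-P_\alpha)g_0$ for almost every $\alpha$. Integrate, take expectations, and use $\bar R(0)=0$ and $(I-P_\alpha)^2=I-P_\alpha$. ∎

## Appendix B: Proof of Theorem 2.1

### B.1 Roadmap of the proof

We profile out $\theta$. Lemma B.1 bounds the gradient of the profile loss at $\beta^0$. Lemma B.2 gives curvature by showing that $T$ cannot absorb $\tilde Xv$. This is needed at scales far below the estimation error of $T$, and we reach them by integrating by parts in the noise. Bellec and Zhang (2023) use Stein's formula for a related purpose with Gaussian designs.

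Put $u_0=g_0+\varepsilon$ and $R_0=R(u_0)$. Fix $r$ with $\sqrt{sL/n}\le r\le1$, and let
$$
\mathcal V=\{v:\|v\|_2\le r,\ \|v\|_1\le4\sqrt s\,r\}.
$$
Constants in this appendix depend only on $K$.

### B.2 Important lemmas

**Lemma B.1.** *With probability at least $1-Ce^{-L}$:*

*(a) the norms $\|g_0\|_n,\|\varepsilon\|_n,\|h_j\|_n,\|\tilde{\mathbf x}_j\|_n$ are at most $C$, and $\|\tilde X'\tilde X/n-\Sigma\|_{\max}+\|H'\tilde X/n\|_{\max}\le C\sqrt{L/n}$;*

*(b) for all $v\in\mathcal V$, $\|Xv\|_n+\|\tilde Xv\|_n\le C_1r$ and $|\langle\tilde Xv,Xv\rangle_n-v'\Sigma v|\le Cr^3$, where $C_1\ge1$;*

*(c) $\|X'R_0/n\|_\infty\le\Delta_n+C\sqrt{L/n}$.*

*Proof.* Part (a) follows from Bernstein's inequality and a union bound.

For (b), apply Bernstein's inequality over $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. Each empirical bilinear form in $\tilde X$ and $H$ is then within $C\sqrt{sL/n}$ of its mean on $s$-sparse unit vectors. Split $v\in\mathcal V$ into blocks of $s$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks add up to at most $\|v\|_2+\|v\|_1/\sqrt s\le5r$. This gives (b), since $\mathbb E\tilde xh(z)'=0$.

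For (c), the vector $R_0$ is a function of $(\mathbf z,\varepsilon)$, with $\|R_0\|_n\le\|u_0\|_n$. Given these variables, $\tilde{\mathbf x}_j$ has independent centered sub-Gaussian entries. Hence $|\langle\tilde{\mathbf x}_j,R_0\rangle_n|\le C\|u_0\|_n\sqrt{L/n}$ for all $j$. Given $\mathbf z$, the map $\varepsilon\mapsto\langle h_j,R_0\rangle_n$ has Euclidean Lipschitz constant $\|h_j\|_n/\sqrt n$. Apply (R1) and a union bound. ∎

**Lemma B.2.** *With probability at least $1-Ce^{-L}$, for all $v\in\mathcal V$ and all $f$ with $\|f\|_n\le C_1r$,*
$$
|\langle\tilde Xv,\,T(u_0+f)-T(u_0)\rangle_n|\le C(\sqrt{\nu_n}+r)r^2 .
$$

*Proof.* Condition on $\mathbf z$ with $\|g_0\|_n\le C$. Define
$$
\Psi(u)=\max_\theta\{\langle u,\theta\rangle_n-\tfrac12\|\theta\|_n^2-\gamma J(\theta)\},\qquad
\Gamma_u(w)=\gamma J(T(u)+w)-\gamma J(T(u))-\langle R(u),w\rangle_n .
$$
The gradient of $\Psi$ for $\langle\cdot,\cdot\rangle_n$ is $T$. The function $\Gamma_u$ is convex and nonnegative, and vanishes at zero. Substituting $\theta=T(u)+w$ gives
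$$
F_u(f):=\Psi(u+f)-\Psi(u)-\langle T(u),f\rangle_n=\max_w\{\langle f,w\rangle_n-\tfrac12\|w\|_n^2-\Gamma_u(w)\}.\tag{B.1}
$$
The maximizer is $w_f=T(u+f)-T(u)$. Strong concavity yields
$$
\tfrac12\|w_f\|_n^2\le F_u(f)\le\langle f,w_f\rangle_n,\qquad\|w_f\|_n^2+\Gamma_u(w_f)\le\langle f,w_f\rangle_n .\tag{B.2}
$$
For $u=u_0$ and $\|f\|_n\le C_1r$, it follows that $w_f\in C_1^2\mathcal W$, where
$$
\mathcal W=\{w:\|w\|_n\le r,\ \Gamma_{u_0}(w)\le r^2\}.
$$

*Step 1: the mean of $F$.* For $0<\varsigma\le1$, put
$$
\bar F(u)=\mathbb E_\xi F_u(\varsigma\xi)=\mathbb E_\xi\Psi(u+\varsigma\xi)-\Psi(u).
$$
Let $U=u_0+\varsigma\xi$ and $\Xi_i=-f_\varepsilon'(\varepsilon_i)/f_\varepsilon(\varepsilon_i)$. Use (B.2), then integrate by parts (R5) in $\xi$ and in $\varepsilon$:
$$
\mathbb E\bar F(u_0)\le\varsigma\,\mathbb E\langle\xi,T(U)\rangle_n=\frac{\varsigma^2}n\,\mathbb E\operatorname{div}T(U)=\varsigma^2\,\mathbb E\langle\Xi,T(U)\rangle_n .
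$$
Since $\mathcal U$ is symmetric, $\sup_{\mathcal U}\|\theta\|_n\le C\sqrt n\,\nu_n$. So (R2) gives $\mathbb E(\sup_{\mathcal U}\langle\Xi,\theta\rangle_n)^2\le C\nu_n^2$. Now (A.2) and the Cauchy–Schwarz inequality give $\mathbb E\bar F(u_0)\le C\varsigma^2\nu_n$.

*Step 2: the width of $\mathcal W$.* The gradient of $\bar F$ is $\mathbb E_\xi w_{\varsigma\xi}$. By (B.2), its squared norm is at most $2\bar F$. Hence $\sqrt{2\bar F}$ is 1-Lipschitz for $\|\cdot\|_n$. By (R1), with probability at least $1-2e^{-L}$,
$$
\bar F(u_0)\le C(\varsigma^2\nu_n+L/n)\le C(\varsigma^2\nu_n+r^2).
$$
By (B.1), $\varsigma\,\mathbb E_\xi\sup_{\mathcal W}\langle\xi,w\rangle_n\le\bar F(u_0)+\frac32r^2$. The choice $\varsigma=r/(\sqrt{\nu_n}+r)$ therefore gives
$$
\mathbb E_\xi\sup_{w\in\mathcal W}\langle\xi,w\rangle_n\le Cr(\sqrt{\nu_n}+r).
$$

*Step 3: uniformity in $v$.* Condition also on $\varepsilon$, which fixes $\mathcal W$. Consider $Y_{v,w}=w'\tilde Xv$ on $(\mathcal V/r)\times(\mathcal W/(r\sqrt n))$. Both factors lie in Euclidean unit balls, and the rows of $\tilde X$ are independent, centered and sub-Gaussian. Thus
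$$
\|Y_{v,w}-Y_{v_1,w_1}\|_{\psi_2}\le C(\|v-v_1\|_2+\|w-w_1\|_2).
$$
The Gaussian widths of the two factors are at most $C\sqrt{sL}$ and $C\sqrt n(\sqrt{\nu_n}+r)$. Apply (R2) and multiply by $r^2/\sqrt n$. ∎

### B.3 Completion of the proof

Take $r=A\sqrt s\lambda$, with $A\ge1$ chosen below, and work on the events of both lemmas. For $c_1$ large, $\|X'R_0/n\|_\infty\le\lambda/2$.

The vector $\hat v=\hat\beta-\beta^0$ minimizes $\ell(v)+\lambda\|\beta^0+v\|_1$. Here the profile loss $\ell$ is convex, with gradient $-X'R(u_0-Xv)/n$. Let $v=\alpha\hat v$ with $0<\alpha\le1$. The objective is nonincreasing along the segment from $0$ to $\hat v$, so convexity gives
$$
v'\nabla\ell(v)+\lambda(\|\beta^0+v\|_1-\|\beta^0\|_1)\le0 .
$$
Put $w=T(u_0-Xv)-T(u_0)$, so that $R_0-R(u_0-Xv)=Xv+w$. With $S$ the support of $\beta^0$, (A.1) gives
$$
\|Xv+w\|_n^2\le\langle Xv,Xv+w\rangle_n\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1 .\tag{B.3}
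$$
In particular, $\|v\|_1\le4\sqrt s\|v\|_2$.

If $\|\hat v\|_2>r$, choose $\alpha$ so that $\|v\|_2=r$. Then $v\in\mathcal V$, and the lemmas give
$$
\langle\tilde Xv,Xv+w\rangle_n\ge r^2/K-C(\sqrt{\nu_n}+r)r^2\ge r^2/(2K),
$$
provided $\sqrt{c_2}+Ac_2$ is small. Hence $\|Xv+w\|_n\ge r/(2KC_1)$, and (B.3) gives $r\le6K^2C_1^2\sqrt s\lambda$. Choosing $A=7K^2C_1^2$ and then $c_2$ small yields a contradiction. So $\hat v\in\mathcal V$, which proves the bounds.

If $s=p$ and the penalty is omitted, the right side of (B.3) is replaced by $\lambda\|v\|_1/2$. Since $\|v\|_1\le\sqrt s\|v\|_2$ always holds in this case, the same argument applies. ∎

## Appendix C: Proof of Theorem 2.2

All statements hold with probability tending to one. The hypothesis gives $s\iota_n\le1$ and the assumptions of Theorem 2.1. Thus $\hat v\in\mathcal V$ with $r\asymp\sqrt{sL/n}$. Let $\theta_j$ attain the minimum in the definition of $\kappa_n$.

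*Step 1: the residual.* Put $\tilde w=T(u_0-\tilde X\hat v)-T(u_0)$. By (B.2) and Lemma B.2, $\|\tilde w\|_n^2\le C\iota_nr^2$. Apply (A.2) with $f=-H\hat v$ and $\theta=-\sum_j\hat v_j\theta_j$:
$$
\|\hat R-R(u_0-\tilde X\hat v)\|_n\le\kappa_n\|\hat v\|_1+\big(2\kappa_n\|\hat v\|_1/\sqrt n\big)^{1/2}\le C\sqrt{sL\iota_n/n}.
$$
Since $R(u_0-\tilde X\hat v)=R_0-\tilde X\hat v-\tilde w$, we obtain
$$
\|\hat R-R_0+\tilde X\hat v\|_n\le C\sqrt{sL\iota_n/n}.\tag{C.1}
$$

*Step 2: the score.* For $u=\varepsilon$ or $u=\tilde{\mathbf x}_j$, (A.1), (A.2) and (R2) give
$$
\|T(u)\|_n^2\le\langle u,T(u)\rangle_n\le C(\nu_n+\sqrt{L/n}).
$$
Together with (A.2), this yields
$$
\|R_0-\varepsilon\|_n+\max_j\|R(\mathbf x_j)-\tilde{\mathbf x}_j\|_n\le C\sqrt{\iota_n}.\tag{C.2}
$$
Conditioning on $(\mathbf z,\varepsilon)$ gives $\max_j|\langle\tilde{\mathbf x}_j,R_0-\varepsilon\rangle_n|\le C\sqrt{L\iota_n/n}$. Next, apply (R1) to $\langle h_j-\theta_j,R_0\rangle_n$ and use $|\langle\theta_j,R_0\rangle_n|\le\kappa_n/\sqrt n$. This gives $\max_j|\langle h_j,R_0\rangle_n|\le\Delta_n+C\kappa_n\sqrt{L/n}$.

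Lemma B.1(a) gives $\|(X'\tilde X/n-\Sigma)\hat v\|_\infty\le CsL/n$. Combining these bounds with (C.1),
$$
\|X'\hat R/n-\tilde X'\varepsilon/n+\Sigma\hat v\|_\infty\le\Delta_n+C\sqrt{sL\iota_n/n}.\tag{C.3}
$$

*Step 3: the correction.* By (C.2), $\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\iota_n}$. The vector $m_j=\Sigma^{-1}e_j$ is feasible, so $\|\Sigma\hat m_j-e_j\|_\infty\le CM\sqrt{\iota_n}$. With (C.3), this gives
$$
\sqrt n\,\big|\check\beta_j-\beta^0_j-\hat m_j'\tilde X'\varepsilon/n\big|\le CM\big(\sqrt n\Delta_n+s\sqrt{L\iota_n}\big).
$$
Moreover, $(\hat m_j-m_j)'\Sigma(\hat m_j-m_j)\le CM^2\sqrt{\iota_n}$. By Lemma B.1(a), the same bound holds for $\|\tilde X(\hat m_j-m_j)\|_n^2$. Since $\hat m_j$ is independent of $\varepsilon$, replacing it by $m_j$ costs at most $CM\sqrt L\,\iota_n^{1/4}$, uniformly in $j$. This proves (2.2).

Finally, $\|\hat R-\varepsilon\|_n=o_p(1)$ and $|\hat m_{jj}-m_{jj}|=|m_j'(\Sigma\hat m_j-e_j)|=o_p(1)$. The summands in (2.2) have bounded fourth moments and variances bounded below. Lyapunov's theorem completes the proof. ∎

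## Appendix D: Proofs of Theorem 2.3 and Corollary 2.1

The falling factorial functions are
$$
q_j(z)=\bar q_j(z)\,1\{z>z_{j+k}\},\qquad\bar q_j(z)=\frac1{k!}\prod_{l=1}^k(z-z_{j+l}).
$$
They satisfy $Dq_j=e_j$. So every $\theta$ is a polynomial of degree at most $k$ plus $\sum_j(D\theta)_jq_j$. Also,
$$
\|Df\|_1\le\mathrm{TV}(f^{(k)}).\tag{D.1}
$$
Indeed, the Hermite–Genocchi formula gives $k!f[z_j,\dots,z_{j+k}]=\mathbb Ef^{(k)}(\sum_lW_lz_{j+l})$ with $W$ uniform on the simplex, and the argument increases with $j$.

The next lemma is a projection argument of the kind used by Ortelli and van de Geer (2021).

**Lemma D.1.** *Let $P$ project onto a subspace $\mathcal L$. Suppose $\{J<1\}\subset\mathcal L+\overline{\operatorname{conv}}\{\pm\varphi_j\}$, and put $Z(u)=\sup_j|\langle u,(I-P)\varphi_j\rangle_n|$. Then*
$$
\nu_n\le\sqrt{\dim\mathcal L/n}+\gamma^{-1}\mathbb EZ(\xi),
$$
*and $Z(u)\le\gamma$ implies $\|T(u)\|_2\le\|Pu\|_2$.*

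*For additive trend filtering and any integer $1\le m\le n$, one can take $\dim\mathcal L\le2(k+1)md$ and at most $nd$ vectors $\varphi_j$, each with $\|(I-P)\varphi_j\|_n\le\sqrt2\,m^{-k-1/2}$.*

*Proof.* We have $|\langle(I-P)u,\theta\rangle_n|\le Z(u)J(\theta)$, which gives the bound on $\nu_n$. If $Z(u)\le\gamma$, then $(I-P)u\in\mathcal C$. The second claim follows because $\|T(u)\|_2$ is the distance from $u$ to $\mathcal C$.

For each coordinate, cut the sorted sample into at most $2m$ blocks, each of diameter at most $1/m$ and size at most $2n/m$. Let $\mathcal L$ be spanned by the blockwise polynomials of degree at most $k$, over all coordinates. The function $q_j$ agrees with a polynomial on every block, except possibly one that contains both $z_j$ and $z_{j+k+1}$. On that block $|q_j|\le m^{-k}$. ∎

Consequently, for $d\le Cn$,
$$
\nu_n\le C\sqrt{md/n}+C\gamma^{-1}m^{-k-1/2}\sqrt{(\log n)/n}.\tag{D.2}
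$$
For fixed $d$, the choice $m=\lceil\gamma^{-1/(k+1)}\rceil$ shows that the penalty has order $k+1$.

**Proof of Theorem 2.3.** For a fixed function, Bernstein's inequality gives $\|f\|_n\le C\|f(z)\|_{\psi_2}$ with probability at least $1-2e^{-n}$. We use this for $2p+1$ approximation errors.

Take $\delta=\gamma^{1/(a+t)}$, so that $\gamma\delta^{a-t}=\delta^{2a}$. Then $\rho_n\le C\delta^a$, and Proposition 2.1(i) gives
$$
\Delta_n\le C(\delta^{a+b}+\gamma\delta^{b-t})\le C\gamma^{(a+b)/(a+t)}.\tag{D.3}
$$
Thus $\sqrt n\Delta_n$ decays polynomially. So does $\nu_n$, because $\tau<t$. Theorem 2.1 gives (i).

Since $b\le t$, we have $\tau>1/2$. The choice $\delta=(\sqrt n\gamma)^{1/t}$ gives $\kappa_n\le C(\sqrt n\gamma)^{b/t}$. If $a,b>0$, then $\rho_n$ and $\kappa_n$ also decay polynomially, and Theorem 2.2 gives (ii). ∎

**Proof of Corollary 2.1.** In (D.2), take $m=\lfloor\epsilon n/d\rfloor$ for a small fixed $\epsilon$. The first term is at most $C\sqrt\epsilon$. The second is $O(\sqrt{\log n}/L)=o(1)$. Hence $\nu_n\le c_2$ for large $n$.

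If $g_0$ has the stated form, (D.1) gives $\rho_n\le\sqrt{K\gamma}$. Then $\Delta_n\le\rho_n\max_j\|h_j\|_n\le C\sqrt{L/n}$. If the $h_j$ have the stated form, then $\Delta_n\le K\gamma$. In both cases Theorem 2.1 applies. ∎

## Appendix E: Proof of Theorem 2.4

### E.1 The order of the penalty and part (i)

With probability tending to one, $\|\mathbf z^j\|_n^2\le C\log(ej)$ for all $j$. Apply Lemma D.1 with
$$
\mathcal L=\operatorname{span}(\mathbf z^1,\dots,\mathbf z^m),\qquad\varphi_j=j^{1/2-t}\mathbf z^j\quad(j>m).
$$
A Gaussian union bound gives $\mathbb EZ(\xi)\le Cn^{-1/2}m^{1/2-t}\log(em)$. The choice $m=\lceil\gamma^{-1/t}\rceil$ shows that $J$ has order $t$.

For $a\le b$, part (i) follows from Theorem 2.3(ii) with $s=p=1$.

For $a>b$, use the estimator $\langle R(\mathbf x),\mathbf y\rangle_n/\langle R(\mathbf x),\mathbf x\rangle_n$ of Armstrong, Kolesár and Kwon (2020). Tune it as in Theorem 2.3, with $a$ and $b$ exchanged. Its error is
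$$
\langle R(\mathbf x),g_0+\varepsilon\rangle_n\big/\langle R(\mathbf x),\mathbf x\rangle_n .
$$
By (C.2), the denominator is $\Sigma+o_p(1)$. The term involving $\varepsilon$ is $O_p(n^{-1/2})$. Since $\mathbf x=h+\tilde{\mathbf x}$ with Gaussian $\tilde{\mathbf x}$, we may apply (D.3) with the roles of $g_0$ and $h$ exchanged. It shows that $\langle R(\mathbf x),g_0\rangle_n$ has conditional mean $o_p(n^{-1/2})$. By (R1), its fluctuation is $O_p(n^{-1/2})$.

### E.2 Part (ii)

We compare two sparse mixtures, an approach also taken by Cai and Guo (2017) and Bradic et al. (2019). We use the following observation. A function has smoothness $a$ if $\|f(z)\|_{\psi_2}\le K\delta^a$ and $J(f)\le K\delta^{a-t}$ for a single $\delta$. Indeed, approximate it by $0$ at larger scales and by itself at smaller ones.

*Parameters.* Put $a_0=a\wedge b$. For a small $c>0$, define
$$
N=\lceil n^{1+4c}\rceil,\qquad\delta^{a_0+t}=n^{-1/2}N^{1/2-t},\qquad m=n\delta^{2a_0}.
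$$
The hypothesis says that $t(a+b)/(a_0+t)<1/2$. So $\delta^{a+b}\ge n^{-1/2+2c}$ for small $c$ and large $n$, and hence $\sqrt n\le m\le n$. Set $\mu_h=\delta^b/\sqrt m$, and choose $\mu_g\le\delta^a/\sqrt m$ such that
$$
m\mu_g\mu_h=n^{-1/2+3c/2}.
$$
Both $\mu_g$ and $\mu_h$ are at most $n^{-1/2}$.

*The two priors.* Let $\zeta_1,\dots,\zeta_N$ be independent and symmetric on $\{0,\pm1\}$, with $\mathbb P(\zeta_j\ne0)=\pi=m/N$. Put $\zeta_j=0$ for $j>N$. Under the hypothesis $\pm$, draw $(x,y)\sim N(0,I_2)$ and
$$
z\mid x,y\ \sim\ N\big((\mu_gy\pm\mu_hx)\zeta,\ I\big).
$$
Write $Q=\|\zeta\|_2^2$. Gaussian conditioning shows that (1.1) holds with
$$
\beta^0=\mp\frac{\mu_g\mu_hQ}{1+\mu_g^2Q},\qquad g_0(z)=\frac{\mu_g\,\zeta'z}{1+\mu_g^2Q},\qquad h(z)=\frac{\pm\mu_h\,\zeta'z}{1+(\mu_g^2+\mu_h^2)Q}.
$$
With probability tending to one, $m/2\le Q\le2m$. On this event, $I\preceq\operatorname{Cov}(z)\preceq5I$, and the variances of $\tilde x$ and $\varepsilon$ lie in $[1/5,1]$. Also $\|g_0(z)\|_{\psi_2}\le C\delta^a$ and
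$$
J(g_0)\le2N^{t-1/2}\sqrt m\,\delta^a=2\delta^{a-t}.
$$
The same bounds hold for $h$, with $b$ in place of $a$. So the model lies in $\mathcal M$. Moreover, $|\beta^0|\ge n^{-1/2+3c/2}/6$, with opposite signs under the two hypotheses.

*Indistinguishability.* The law of $(\mathbf x,\mathbf y)$ is the same under both hypotheses. Condition on it, on the event $\|\mathbf x\|_2^2,\|\mathbf y\|_2^2\le2n$, and put $w_\pm=\mu_g\mathbf y\pm\mu_h\mathbf x$. Under the mixtures, the columns $\mathbf z^1,\dots,\mathbf z^N$ are independent. Their density with respect to $N(0,I_n)$ is
$$
\Lambda_\pm(u)=1-\pi+\pi e^{-\|w_\pm\|_2^2/2}\cosh(w_\pm'u)\ge\tfrac12 .
$$
Let $A=\mu_g^2\|\mathbf y\|_2^2$, $B=\mu_h^2\|\mathbf x\|_2^2$ and $G=2\mu_g\mu_h\mathbf x'\mathbf y$. Then $A,B\le2$ and $G^2\le4AB$. The chi-square divergence for one column is at most
$$
\begin{aligned}
2\,\mathbb E(\Lambda_+(\xi)-\Lambda_-(\xi))^2&=2\pi^2\big[\cosh\|w_+\|_2^2+\cosh\|w_-\|_2^2-2\cosh(w_+'w_-)\big]\\
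&=2\pi^2\big[2\cosh(A+B)(\cosh G-1)+4\sinh A\sinh B\big]\le C\pi^2AB .
\end{aligned}
$$
Now $N\pi^2AB\le4n^2(m\mu_g\mu_h)^2/N\le4n^{-c}$. So the total variation distance between the mixtures tends to zero. Every estimator therefore fails to have the sign of $\beta^0$ with probability at least $1/2-o(1)$ under one of them. This proves (2.4).

### E.3 Part (iii)

Let $z$, $\tilde x$ and $\varepsilon$ be standard Gaussian. Put $N=C_2n$ for a large integer $C_2$, and $\delta=N^{-(1-1/(2t))}$. For $j\le N$, the model with $g_0=\delta^az^j$ and $h=\delta^bz^j$ belongs to $\mathcal M$.

The slabs $\{u\in\mathbb R^n:|v'u|<1/2\}$, for unit vectors $v$, have Gaussian measure below $0.4$ and VC dimension $O(n)$. So for $C_2$ large, with probability at least $1/2$, no slab contains more than half of $\mathbf z^1,\dots,\mathbf z^N$.

Normalize $W=\sum_i\alpha_iv_iv_i'$ to have trace one, with orthonormal $v_i$. On this event, the numbers $\sum_i\alpha_i1\{|v_i'\mathbf z^j|\ge1/2\}$ lie in $[0,1]$ and have average at least $1/2$. So at least a third of them are $\ge1/4$. For those $j$ we have $Q_j=(\mathbf z^j)'W\mathbf z^j\ge1/16$.

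In model $j$, the error of the estimator is
$$
\frac{\delta^{a+b}Q_j+\delta^a\tilde{\mathbf x}'W\mathbf z^j+\mathbf x'W\varepsilon}{\mathbf x'W\mathbf x}.
$$
Given $\mathbf z$, the last two terms of the numerator are both nonnegative with probability at least $1/4$. Also $\tilde{\mathbf x}'W\tilde{\mathbf x}\le8$ with probability at least $7/8$, and then the denominator is at most $2Q_j+16\le258Q_j$. Averaging over $j$, some model has error at least $\delta^{a+b}/258$ with probability at least $1/48$. Finally, $(a+b)(1-1/(2t))<1/2$ by hypothesis. ∎

## Appendix F: Proof of Theorem 2.5

### F.1 Roadmap of the proof

Call $z_j$ a knot of $\theta$ if $(D\theta)_j\ne0$. Lemma F.1 shows that the noise forces knots into every short interval, whatever the signal. Lemma F.2 turns this into an approximation bound, which we insert into Proposition 2.1(ii). For the lower bound we use functions that oscillate too quickly for $T$ to follow.

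### F.2 Important lemmas

**Lemma F.1.** *Under the assumptions of Theorem 2.5(i), let $\bar\delta=C\omega\log n$ with $C$ large. With probability tending to one, $\mathbf z$ has the following property. For every $f\in\mathbb R^n$, with conditional probability at least $1-n^{-2k-2}$, each subinterval of $[0,1]$ of length $\bar\delta$ contains a knot of $T(f+\varepsilon)$.*

*Proof.* Tile $[0,1]$, up to a remainder, by cells of length $\ell=A\omega$. Split each cell into $k+2$ equal parts. On each part place a rescaled smooth bump that equals one on the middle third. By Chernoff's inequality, with probability tending to one, every middle third contains at least $cn\ell$ sample points.

In each cell, some nonzero combination $\phi$ of the $k+2$ bumps is orthogonal in $\mathbb R^n$ to all polynomials of degree at most $k$. Normalize its largest coefficient to have modulus one. Then $\|\phi\|_2\ge\sqrt{cn\ell}$, and (D.1) gives $\|D\phi\|_1\le C\ell^{-k}$.

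If the cell has no knot, then $T(f+\varepsilon)$ is a polynomial on it. Hence
$$
|\phi'(f+\varepsilon)|=|\phi'R(f+\varepsilon)|\le Cn\gamma\ell^{-k}.\tag{F.1}
$$
By (R5), this event has probability at most $C\sqrt n\gamma\ell^{-k-1/2}=CA^{-k-1/2}$. This is at most $1/2$ for $A$ large. Given $\mathbf z$, the events (F.1) are independent across cells. A union bound over runs of $\lceil(2k+3)\log_2n\rceil$ consecutive cells completes the proof. ∎

**Lemma F.2.** *Suppose each subinterval of $[0,1]$ of length $\bar\delta$ contains some $z_j$ with $j\in\mathcal B$. For each $f\in\mathcal H^a$ with $a\le k+1$, there is $\theta$ such that $D\theta$ is supported on $\mathcal B$ and $\max_i|f(z_i)-\theta_i|\le C\bar\delta^a$.*

*Proof.* We may assume that $\bar\delta$ is below a small constant, since otherwise $\theta=0$ works. Adjacent sample points are at most $\bar\delta$ apart.

Fix $j$ and a large constant $A$. Choose an interval $[x_0,x_0+(k+1)A\bar\delta]\subset[0,1]$ that contains $z_j$. For $i=0,\dots,k$, pick $j_i\in\mathcal B$ with $z_{j_i}-x_0\in[iA\bar\delta,(iA+1)\bar\delta]$.

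Use the variable $x=(z-x_0)/(A\bar\delta)$. The polynomial $k!(A\bar\delta)^{-k}\bar q_{j_i}$ is then monic, with all roots within $(k+1)/A$ of $i$. The polynomials $(x-i)^k$, $0\le i\le k$, form a basis. So for large $A$ their perturbations form a uniformly well-conditioned basis. Thus $\bar q_j=\sum_ic_{ji}\bar q_{j_i}$ with $|c_{ji}|\le C$. The difference $q_j-\sum_ic_{ji}q_{j_i}$ vanishes for $|z-z_j|>C\bar\delta$ and is bounded by $C\bar\delta^k$.

Let $F=f_{\bar\delta}$ be the approximation in (R4). We have $|(DF)_j|\le(z_{j+k+1}-z_j)\|F^{(k+1)}\|_\infty$. In the expansion of $F$, replace each $q_j$ by $\sum_ic_{ji}q_{j_i}$, and call the result $\theta$. At a sample point $z$, the change is at most
$$
C\bar\delta^k\sum_{j:\,|z_j-z|\le C\bar\delta}|(DF)_j|\le C\bar\delta^{k+1}\|F^{(k+1)}\|_\infty\le C\bar\delta^a .
$$
Adding $\|f-F\|_\infty\le C\bar\delta^a$ proves the lemma. ∎

### F.3 Completion of the proof

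**Part (i).** Apply Lemma F.1 to $f=\alpha g_0$, and Lemma F.2 to $g_0$ and $h_j$. Proposition 2.1(ii) gives
$$
\Delta_n\le C\bar\delta^{a+b}+K^2n^{-2k-2}\le C(\omega\log n)^{a+b}.
$$
Combining this with (D.3) for $t=k+1$ proves the bound.

For $\omega=n^{-\tau}$ in the stated range, $\sqrt n\Delta_n$ and $\sqrt n\gamma$ decay polynomially. Also $n\gamma^{1/(k+1)}=(n\omega)^{(2k+1)/(2k+2)}$ grows polynomially. The proof of Theorem 2.3 now applies.

**Part (ii).** Let $m_0=\lceil A\log n/\delta_\gamma\rceil$ and $m=A'm_0$, for large integers $A$ and $A'$. Since $n\delta_\gamma\ge(n\omega)^{1/2}$, we have $n/m\gg\log n$.

Let $\phi$ be a smooth bump supported in $(0,1)$, with $0\le\phi\le1$, that is constant and positive on $[1/3,2/3]$. For independent random signs $\zeta_l$, set
$$
g_0=\sum_{l=1}^m\zeta_l\phi_l,\qquad\phi_l(z)=m^{-a}\phi(mz-l+1),\qquad h=m^{a-b}g_0 .
$$
After multiplying $\phi$ by a small constant, $g_0\in\mathcal H^a$ and $h\in\mathcal H^b$. Put $\mu=nm^{-2a-1}$. With probability tending to one, $c\mu\le\|\phi_l\|_2^2\le C\mu$ for all $l$. Condition on such a $\mathbf z$. The constants in the next two paragraphs do not depend on $A$ or $A'$.

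Over the signs and the noise, $u_0=g_0+\varepsilon$ is a centered sub-Gaussian vector with variance proxy $1+C\mu$. Use Lemma D.1 with $m_0$ in place of $m$. Each $\langle u_0,(I-P)q_j\rangle_n$ has variance proxy at most
$$
C\big(n^{-1}m_0^{-2k-1}+m_0^{-2(a+k+1)}\big)\le C\gamma^2/(A\log n).
$$
So $\mathbb P(Z(u_0)>\gamma)\le n^{-2}$ for $A$ large. On that event, use $\|T(u_0)\|_2\le\|u_0\|_2$ and the Cauchy–Schwarz inequality. We obtain $\mathbb E\|T(u_0)\|_2^2\le Cm_0(1+\mu)$.

The posterior mean of $g_0$ given $u_0$ is $G=\sum_l\tanh(\phi_l'u_0)\phi_l$. Since $|\tanh x|\le|x|\wedge1$, we have $\mathbb E\|G\|_2^2\le Cm\mu(1\wedge\mu)$. Therefore
$$
\mathbb E\,g_0'T(u_0)=\mathbb E\,G'T(u_0)\le C\mu\sqrt{mm_0}=C\mu m/\sqrt{A'},
$$
whereas $\mathbb E\,g_0'u_0\ge c\mu m$. For $A'$ large, it follows that $\mathbb E\langle h,R_0\rangle_n\ge cm^{-a-b}$.

For every $\mathbf z$ and $\zeta$, (A.1) for $\bar R$ shows that $B_n=\mathbb E[\langle h,R_0\rangle_n\mid\mathbf z,\zeta]$ lies in $[0,m^{-a-b}]$. Hence, for some fixed $\zeta$, we have $B_n\ge cm^{-a-b}$ with probability at least $c$. Given $\mathbf z$, the variable $\langle\mathbf x,R_0\rangle_n$ has mean $B_n$. Its variance is at most $C/n$, by the argument for Lemma B.1(c). So with probability at least $c$,
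$$
\langle\mathbf x,R_0\rangle_n\ge cm^{-a-b}-Cn^{-1/2}.
$$
If $\hat\beta\ge0$, the error is at least one. Otherwise optimality gives $\langle\mathbf x,\hat R\rangle_n=-\lambda\le0$, and
$$
\langle\mathbf x,R_0\rangle_n\le\langle\mathbf x,R_0-\hat R\rangle_n\le\|\mathbf x\|_n^2|\hat\beta-\beta^0|\le4|\hat\beta-\beta^0| .
$$
This proves (ii). ∎

## Appendix G: Reference materials for proofs

**(R1) Concentration** (Ledoux, 2001, Chapter 5). Let $\varepsilon$ have independent coordinates with log-Sobolev constant $K$. If $F$ is 1-Lipschitz for $\|\cdot\|_2$, then $\mathbb P(|F(\varepsilon)-\mathbb EF(\varepsilon)|\ge C\sqrt x)\le2e^{-x}$ for all $x>0$.

**(R2) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Let $0\in W\subset\mathbb R^m$, $Y_0=0$ and $\|Y_w-Y_{w'}\|_{\psi_2}\le\|w-w'\|_2$. With probability at least $1-2e^{-x}$,
$$
\sup_W|Y_w|\le C\Big(\mathbb E\sup_W\xi'w+\sqrt x\,\sup_W\|w\|_2\Big).
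$$

**(R3) The generalized LASSO** (Tibshirani and Taylor, 2012). For $J(\theta)=\|D\theta\|_1$ and Lebesgue almost every $u$, the map $T$ is affine near $u$. Its Jacobian is the projection onto $\{\theta:(D\theta)_j=0\text{ whenever }(DT(u))_j=0\}$.

**(R4) Smoothing** (DeVore and Lorentz, 1993, Chapter 6). For $f\in\mathcal H^a$, $a\le k+1$ and $0<\delta\le1$, there is $f_\delta$ with $\|f-f_\delta\|_\infty\le C\delta^a$ and $\|f_\delta^{(k+1)}\|_\infty\le C\delta^{a-k-1}$.

**(R5) Integration by parts.** Under Condition 2, $\mathbb E\,\partial_iF(\varepsilon)=\mathbb E\,\Xi_iF(\varepsilon)$ for Lipschitz $F$, where $\Xi_i=-f_\varepsilon'(\varepsilon_i)/f_\varepsilon(\varepsilon_i)$. For a unit vector $v$ and an interval $I$, take $F(\varepsilon)$ to be the length of $I\cap(-\infty,v'\varepsilon]$. This gives $\mathbb P(v'\varepsilon\in I)\le|I|\,\mathbb E|v'\Xi|\le C|I|$.
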